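# A Short Proof of Nagano's Theorem on Parametric Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagano proved that all $k$ functions in a strong map sequence of submodular functions on $n$ elements can be minimized, each with an optimal dual base, in $\mathrm O(n^5\mathrm{EO}+n^6+k(n^2\mathrm{EO}+n^3))$ time. Here EO is the cost of one function evaluation, and arithmetic operations have unit cost. Compact representations of all the minimizers take $\mathrm O((n^5+kn^3)\mathrm{EO}+n^6)$ time. We give a short, self-contained proof of both bounds, with the functions allowed to arrive one at a time. Like Nagano's, our algorithm is a variant of Orlin's. It needs no restrictions of the ground set and no theory of M-matrices, and its analysis rests on one nondecreasing integer for each element.

## 1 Introduction

Submodular function minimization (SFM) includes the minimum cut problem and many other problems of combinatorial optimization. Grötschel, Lovász and Schrijver [8] solved it in strongly polynomial time by the ellipsoid method. Combinatorial algorithms came later, from Iwata, Fleischer and Fujishige [9] and from Schrijver [16]. Orlin [15] reduced the time to $\mathrm O(n^5\mathrm{EO}+n^6)$, where $n$ is the number of elements and EO is the cost of evaluating the function.

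Applications often call for the minimization of several functions $f_1,\dots,f_k$ whose marginal values are nondecreasing in the index. Such functions form a *strong map sequence*. Work can be shared along the sequence, as Gallo, Grigoriadis and Tarjan [6] showed for maximum flows, Iwata, Murota and Shigeno [10] for submodular intersection, and Fleischer and Iwata [5] for SFM.

Nagano [14, Theorems 11 and 13, Corollary 14] did the same for Orlin's algorithm. For a strong map sequence of submodular functions, he obtained a minimizer and an optimal dual base of every $f_t$ in total time
$$\mathrm O\big(n^5\mathrm{EO}+n^6+k(n^2\mathrm{EO}+n^3)\big),$$
and a representation of all minimizers of every $f_t$ in total time $\mathrm O((n^5+kn^3)\mathrm{EO}+n^6)$.

We prove these statements from the definition of submodularity, in the same model of unit-cost arithmetic. No SFM algorithm is used as a subroutine, so the case $k=1$ also proves Orlin's bound. Three changes shorten the argument.

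1. **The ground set stays fixed.** We stop raising a label when it reaches $n$, and find the minimizer at the end by the pigeonhole principle. This removes the reachability tests, the restricted and contracted subsystems, and the reassembly of their bases [14, §3.2].
2. **Progress is monotone.** Each element $v$ works on a labeling $d$ that minimizes the key $n\,d(v)+d(V)$. The least key never decreases and is at most $2n^2$. The resulting count (Lemma 8) replaces the amortized analysis in [14, Appendix B], which follows several quantities that both rise and fall.
3. **Any linear dependence gives an update direction.** It is enough to take absolute values of its coefficients (Lemma 5). This replaces the matrix theorem quoted as [14, Theorem 5], together with its singular and nonsingular cases. One exchange routine then does all the linear algebra.

Much of the design is inherited. Orlin [15] introduced the labelings that differ by at most one, the simultaneous update that preserves zero coordinates, and the preference for labelings of small sum, which keeps new labelings from displacing old ones. Our key encodes his selection rule, up to ties. Nagano [14] observed that the labelings can be reused for the next function. Bounded labels and gaps are standard in push/relabel methods [5, 7], and the sign argument in Lemma 5 is familiar from stationary vectors of Markov chains. Everything in Section 2 is known, and is proved there for completeness.

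There are other approaches to minimizing a single function. Iwata and Orlin [11] gave a simple algorithm whose strongly polynomial version is slower than Orlin's by a factor of $\log n$. Kamiyama [12] recently matched Orlin's bound with a fully combinatorial algorithm. It represents all minimizers, but it does not construct a dual base or treat sequences. Cutting plane methods are faster [13], and the randomized algorithm of Ene and Nguyen [4] takes $\widetilde{\mathrm O}(n^2\mathrm{EO}+n^3)$ time. For a wide range of $k$, running it on each $f_t$ separately finds minimizers faster than the bound above, but its analysis is much longer. Our contribution is a simpler proof, with no improvement in running time.

Section 2 collects the elementary tools. Section 3 presents the algorithm and its analysis. Section 4 gives an application in which the sequence is chosen adaptively.

## 2 Preliminaries

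**Submodular functions and bases.** Let $V=\{1,\dots,n\}$. For $x\in\mathbb R^V$ and $X\subseteq V$, write $x(X)=\sum_{v\in X}x(v)$ and $x^-(v)=\min\{0,x(v)\}$. The characteristic vector of $X$ is $\chi_X$, and $\chi_v=\chi_{\{v\}}$.

A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. Its marginal value $f(X\cup\{v\})-f(X)$ is then nonincreasing in $X\subseteq V\setminus\{v\}$. We always assume $f(\varnothing)=0$. A *base* is a member of
$$\mathbf B(f)=\{x\in\mathbb R^V: x(V)=f(V),\ x(X)\le f(X)\text{ for all }X\subseteq V\}.$$
A set $X$ is *tight* for a base $x$ if $x(X)=f(X)$. The tight sets are the zeros of the nonnegative submodular function $f-x$, so they are closed under union and intersection.

Every base $x$ and every set $X$ satisfy
$$x^-(V)\le x(X)\le f(X).\tag{1}$$
Both inequalities are equalities exactly when
$$X\text{ is tight for }x\quad\text{and}\quad\{v:x(v)<0\}\subseteq X\subseteq\{v:x(v)\le0\}.\tag{2}$$
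In that case $X$ minimizes $f$, and $x$ maximizes $x^-(V)$ over $\mathbf B(f)$.

**Strong maps and labelings.** We write $f\leftarrow f'$, and speak of a *strong map*, if $f(Y)-f(X)\le f'(Y)-f'(X)$ whenever $X\subseteq Y$.

A *labeling* is a vector $d\in\mathbb Z_{\ge0}^V$. It defines an order $\prec_d$ on $V$ by increasing label, with ties broken by index. With $P_v=\{u:u\prec_d v\}$, the *greedy vector* of Edmonds [3] is
$$b_d(v)=f(P_v\cup\{v\})-f(P_v)\qquad(v\in V).$$

**Lemma 1** *Let $f$ be submodular and let $d$ be a labeling.*

(a) *The vector $b_d$ is a base, and every initial segment of $\prec_d$ is tight for it.*

(b) *The vector $c=b_{d+\chi_v}-b_d$ satisfies $c(V)=0$ and $c(u)\ge0$ for all $u\ne v$.*

(c) *If $f\leftarrow f'$, replacing $f$ by $f'$ decreases no coordinate of $b_d$.*

PROOF: (a) We have $b_d(v)\le f((P_v\cap X)\cup\{v\})-f(P_v\cap X)$. Summing over $v\in X$ gives $b_d(X)\le f(X)$, with equality for initial segments. (b) Both greedy vectors sum to $f(V)$, and raising the label of $v$ can only shrink $P_u$ for $u\ne v$. (c) Apply the definition of a strong map to $P_v\subseteq P_v\cup\{v\}$. □

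**Linear dependences.** We use the basis exchange of the simplex method in the following form. Families are indexed, so they may contain equal vectors.

**Lemma 2** *Suppose that $N$ families, each of $n+1$ vectors in $\mathbb R^n$, are presented in turn. Call a member new if it is not carried over from the preceding family, and let $R$ be the total number of new members, including those of the first family. A nontrivial linear dependence can be found in each family, when it is presented, in $\mathrm O((N+R)n^2)$ total time.*

PROOF: Keep a basis of $\mathbb R^n$ and its inverse matrix, starting with the identity. Call a basis vector *stale* if it is not a member of the current family. Some member $a$ of the family is not in the basis. Express it in the basis. If all stale vectors have coefficient zero, we have a dependence. Otherwise exchange $a$ for a stale vector with nonzero coefficient, and repeat.

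Each expansion or exchange costs $\mathrm O(n^2)$. A member that enters the basis stays there as long as it stays in the family, so there are at most $R$ exchanges. □

Lemma 2 also gives the usual Carathéodory reduction, which we call **Reduce**. Let $x=\sum_{d\in D}\lambda(d)b_d$ be a convex combination with positive weights and $|D|=\mathrm O(n)$. While $|D|>n$, find a dependence $\mu$ among $n+1$ of the vectors $(b_d(1),\dots,b_d(n-1),1)$. Then $\sum\mu(d)=0$, and $\sum\mu(d)b_d=\mathbf 0$ because $b_d(V)=f(V)$. Subtract from $\lambda$ the largest multiple of $\mu$ that keeps it nonnegative. Delete the labelings of weight zero, and replace their vectors in the family by unused ones.

Each vector enters the family at most once. Thus, given the greedy vectors, **Reduce** takes $\mathrm O(n^3)$ time to represent the same $x$ by at most $n$ members of $D$.

**The set of all minimizers.** A vertex set of a digraph is *closed* if no arc leaves it. A *compact representation* of $\arg\min f$ consists of the least minimizer $X^{\min}$, the greatest minimizer $X^{\max}$, and a digraph on the blocks of a partition of $X^{\max}\setminus X^{\min}$. The minimizers must be exactly the unions of $X^{\min}$ with a closed set of blocks. The following construction is due to Bixby, Cunningham and Topkis [1]. It is needed only for Corollary 10.

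**Lemma 3** *Given a convex combination $x=\sum_{d\in D}\lambda(d)b_d$ with positive weights, $|D|=\mathrm O(n)$ and $x^-(V)=\min f$, one can compute a compact representation of $\arg\min f$ in $\mathrm O(n^3\mathrm{EO})$ time.*

PROOF: Let $T_d(v)$ be the least set that contains $v$ and is tight for $b_d$. To find it, start with $T=P_v\cup\{v\}$. Examine the elements $u\in P_v$ from last to first, deleting $u$ whenever $T\setminus\{u\}$ is tight for $b_d$.

By induction, $T=T_d(v)\cup P_u\cup\{u\}$ when $u$ is examined. Indeed, if $u\in T_d(v)$, then $T\setminus\{u\}$ contains $v$ but not $T_d(v)$, so it is not tight. Otherwise it is the union of the tight sets $T_d(v)$ and $P_u$. The scan therefore ends with $T_d(v)$, and all scans together take $\mathrm O(n^3\mathrm{EO})$ time.

Draw an arc from $v$ to each element of $T_d(v)$, for all $d\in D$ and $v\in V$. A set is tight for $x$ if and only if it is tight for every $b_d$, that is, if and only if it is closed. By (2), the minimizers are the closed sets that contain all elements with $x(v)<0$ and none with $x(v)>0$. Hence $X^{\min}$ is the set reachable from the former, and $X^{\max}$ is the set of vertices that cannot reach the latter. Contracting the strongly connected components of the digraph induced on $X^{\max}\setminus X^{\min}$ completes the representation. □

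## 3 Parametric submodular function minimization

Let $f_1\leftarrow\cdots\leftarrow f_k$ be submodular functions on $2^V$ with $f_t(\varnothing)=0$, each of which can be evaluated in time $\mathrm{EO}\ge1$. Arithmetic operations and comparisons take unit time.

The algorithm has one *phase* for each function. Phase $t$ evaluates only $f=f_t$, and all greedy vectors refer to this function. Thus $k$ need not be known in advance, and $f_{t+1}$ may depend on earlier outputs.

### 3.1 Keys and update directions

We keep a set $D$ of labelings with positive weights $\lambda(d)$ that sum to one. Labelings outside $D$ have weight zero. Put
$$x=\sum_{d\in D}\lambda(d)b_d\in\mathbf B(f),\qquad \ell(v)=\min_{d\in D}d(v).$$
Two invariants will hold for all $d\in D$ and $v\in V$:

- **(I1)** $d(v)\le\ell(v)+1$ and $d(v)\le n$.
- **(I2)** If $x(v)<0$, then $d(v)=0$.

**Keys.** The *key* of a labeling $d$ at $v$ is
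$$\kappa_v(d)=n\,d(v)+d(V).$$
Let $p_v$ be the member of $D$ with the least key at $v$, with ties broken lexicographically. Define
$$q_v=p_v+\chi_v,\qquad c_v=b_{q_v}-b_{p_v}.$$
Transferring weight $\varepsilon$ from $p_v$ to $q_v$ adds $\varepsilon c_v$ to $x$.

**Lemma 4** (a) *For all $u,v\in V$ we have $\kappa_v(q_u)>\kappa_v(p_v)$. In particular, $q_u\ne p_v$.*

(b) *If* (I1) *holds, then $p_v(v)=\ell(v)$.*

PROOF: (a) We have $\kappa_v(q_u)>\kappa_v(p_u)\ge\kappa_v(p_v)$. (b) Each $d\in D$ has the form $\ell+\chi_S$. The difference $\kappa_v(d)-\kappa_v(\ell)$ is less than $n$ if $v\notin S$, and greater than $n$ if $v\in S$. The first case occurs for some $d\in D$. □

**Update directions.** We want to combine transfers so that $x$ does not change on a given set $Z$. For $s\in V\setminus Z$, consider the following family of $n+1$ vectors in $\mathbb R^V$:
$$c_v\quad(v\in Z\cup\{s\}),\qquad\chi_u\quad(u\in V\setminus Z).\tag{3}$$

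**Lemma 5** *Take any nontrivial linear dependence in* (3), *and let $\gamma(v)$ be the absolute value of the coefficient of $c_v$. Then $\gamma\neq\mathbf 0$, and $y=\sum_{v\in Z\cup\{s\}}\gamma(v)c_v$ satisfies*
$$y(u)=0\quad(u\in Z),\qquad y(u)\ge0\quad(u\ne s).\tag{4}$$

PROOF: The unit vectors are independent, so $\gamma\ne\mathbf 0$. Negating the dependence if necessary, assume that the coefficient of $c_s$ is nonnegative. Let $W\subseteq Z$ be the set of $v$ for which $c_v$ has a negative coefficient. Write $y=y_1+y_2$, where $y_2=\sum_{v\in W}\gamma(v)c_v$. The dependence says that $y_1=y_2$ on $Z$.

By Lemma 1(b), $y_2\ge0$ outside $W$, and $y_2=y_1\ge0$ on $W$. Since $y_2(V)=0$, it follows that $y_2=\mathbf 0$. Hence $y$ vanishes on $Z$. Outside $Z\cup\{s\}$, every term of $y$ is nonnegative by Lemma 1(b). □

### 3.2 The algorithm

**Algorithm Raise**

Start with $D=\{\mathbf 0\}$ and $\lambda(\mathbf 0)=1$. For $t=1,\dots,k$, do the following.

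1. Set $f:=f_t$ and compute $x$ from the current $D$ and $\lambda$.
2. While some $s\in V$ has $x(s)>0$ and $\ell(s)<n$, perform this *iteration*:
   - Put $Z:=\{v:x(v)=0,\ \ell(v)<n\}$, and find $\gamma$ and $y$ as in Lemma 5.
   - For all $v\in Z\cup\{s\}$ at once, transfer weight $\alpha\gamma(v)$ from $p_v$ to $q_v$. Here $\alpha$ is the largest number for which all weights stay nonnegative and $x(u)\,(x(u)+\alpha y(u))\ge0$ for all $u\in V$.
   - Set $x:=x+\alpha y$, and let $D$ be the set of labelings of positive weight. If $|D|>3n$, apply **Reduce**.
3. Choose $g\in\{0,\dots,n\}$ that is not a value of $\ell$. Output $X_t=\{v:\ell(v)<g\}$ and $x_t=x$.

The number $g$ exists because $\ell$ takes at most $n$ values. The step length $\alpha$ is positive. It is finite because $\gamma\ne\mathbf 0$ and, by Lemma 4(a), no $p_v$ receives weight. By the maximality of $\alpha$, in every iteration
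$$\text{some }p_v\text{ leaves }D,\quad\text{or some nonzero coordinate of }x\text{ becomes zero.}\tag{5}$$
An iteration adds at most $n$ labelings. So $|D|\le3n$ between iterations, and $|D|\le4n$ always.

**Proposition 6** *The algorithm maintains* (I1) *and* (I2), *and $\ell$ never decreases.*

PROOF: Both invariants hold initially. A labeling $q_v$ is added only when $\ell(v)<n$, and $q_v(v)=\ell(v)+1$ by Lemma 4(b). Its other coordinates are those of $p_v$. Hence all labels stay at most $n$, and every member of the new $D$ lies between the old $\ell$ and the old $\ell+\chi_V$. This gives the monotonicity of $\ell$, and then (I1).

A nonnegative coordinate of $x$ stays nonnegative. In an iteration this follows from (4) and, for $s$, from the choice of $\alpha$. At a change of function it follows from Lemma 1(c). The label of $v$ is raised only when $x(v)\ge0$. So if $x(v)<0$, it has never been raised, which gives (I2). □

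**Theorem 7** *At the end of phase $t$ we have $x_t\in\mathbf B(f_t)$ and $x_t^-(V)=f_t(X_t)$. Thus $X_t$ minimizes $f_t$, and $x_t$ maximizes $x^-(V)$ over $\mathbf B(f_t)$.*

PROOF: For $u\in X_t$, $v\notin X_t$ and $d\in D$, invariant (I1) and the choice of $g$ give
$$d(u)\le\ell(u)+1\le g<\ell(v)\le d(v).$$
So $X_t$ is an initial segment of every $\prec_d$ with $d\in D$, and is therefore tight for $x$.

If $x(v)<0$, then $\ell(v)=0$ by (I2), so $g>0$ and $v\in X_t$. If $x(v)>0$, then $\ell(v)=n$ because the loop has ended, so $v\notin X_t$. Thus (2) holds. □

We next bound the number of iterations, which also shows that every phase ends. A *switch* of $v$ occurs when $p_v$ at the end of an iteration differs from $p_v$ at its start. Switches of different elements are counted separately. Since $p_v$ depends only on $D$, it does not change between phases.

**Lemma 8** *Over all phases there are $\mathrm O(n^4)$ switches, $\mathrm O(n^4+kn)$ iterations, and $\mathrm O(n^3)$ calls to* **Reduce**.

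PROOF: *Switches.* Fix $v$, and let $m=\kappa_v(p_v)$ be the least key at $v$. By Lemma 4(a), each labeling added to $D$ has key greater than the current $m$. Hence $m$ never decreases, and while it is constant no labeling of key $m$ is added. Each switch of $v$ deletes a labeling of key $m$, so there are at most $3n$ switches of $v$ for each value of $m$. By (I1), $m$ is an integer between $0$ and $2n^2$. Summing over $v$ gives at most $3n^2(2n^2+1)$ switches.

*Iterations.* Within a phase, (4) shows that a zero coordinate $x(v)$ stays zero while $\ell(v)<n$, and cannot decrease once $\ell(v)=n$. Each coordinate therefore passes from nonzero to zero at most once per phase. By (5), all but at most $kn$ iterations contain a switch.

*Calls.* Consider the iterations after one call to **Reduce**, or from the start, up to and including the next call. Suppose they contain $\sigma$ switches. Initially $|D|\le n$, and the labelings $q_v$ take at most $n+\sigma$ different values in these iterations. At the call we thus have $3n<|D|\le2n+\sigma$. So each call accounts for more than $n$ switches. □

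**Theorem 9** *For a strong map sequence $f_1\leftarrow\cdots\leftarrow f_k$ of submodular functions on $n$ elements with $f_t(\varnothing)=0$, algorithm* **Raise** *finds a minimizer of every $f_t$, and a base maximizing $x^-(V)$ over every $\mathbf B(f_t)$, in total time*
$$\mathrm O\big(n^5\mathrm{EO}+n^6+k(n^2\mathrm{EO}+n^3)\big).$$

PROOF: Correctness is Theorem 7. A greedy vector costs $\mathrm O(n\mathrm{EO})$, since the labels can be bucket sorted. Steps 1 and 3 therefore cost $\mathrm O(kn^2\mathrm{EO})$ in total. A call to **Reduce** costs $\mathrm O(n^2\mathrm{EO}+n^3)$, including its greedy vectors. By Lemma 8, all calls cost $\mathrm O(n^5\mathrm{EO}+n^6)$.

Now consider the successive families (3). At the first iteration of a phase we regard all $n+1$ members as new. After that, there is at most one new member for each switch, one for each choice of $s$, and one each time an element enters or leaves $Z$. Within a phase an element leaves $Z$ only when $\ell(v)$ reaches $n$, so it enters and leaves at most once. By Lemma 8, there are $\mathrm O(n^4+kn)$ families and $\mathrm O(n^4+kn)$ new members. Computing the new members, and finding the dependences by Lemma 2, takes
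$$\mathrm O\big((n^4+kn)(n\mathrm{EO}+n^2)\big)$$
time, which is the stated bound.

The rest of an iteration takes $\mathrm O(n^2)$ time. Radix sorting the $\mathrm O(n)$ labelings merges duplicates and puts them in lexicographic order. The vector $\ell$, the keys, the labelings $p_v$, and then $y$ and $\alpha$ are computed directly from their definitions. □

Each $x_t$ comes as a convex combination of at most $3n$ greedy vectors. Applying **Reduce** to a copy lowers this number to $n$ within the same time bound. Theorems 7 and 9, with one use of Lemma 3 per phase, give the remaining part of Nagano's result.

**Corollary 10** *Under the assumptions of Theorem 9, the least minimizer, the greatest minimizer and a compact representation of $\arg\min f_t$ can be found for all $t=1,\dots,k$ in total time $\mathrm O((n^5+kn^3)\mathrm{EO}+n^6)$.*

### 3.3 The reverse order

As in [14, §3.4], complementation handles functions that arrive in the order $f_k,\dots,f_1$. The functions $\bar f_t(X)=f_t(V\setminus X)-f_t(V)$ are submodular, vanish at $\varnothing$, and satisfy $\bar f_k\leftarrow\cdots\leftarrow\bar f_1$. Their minimizers are the complements of the minimizers of $f_t$.

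Moreover, if $x\in\mathbf B(\bar f_t)$ and $x^-(V)=\min\bar f_t$, then $-x\in\mathbf B(f_t)$ and
$$(-x)^-(V)=x^-(V)-x(V)=\min f_t.$$
So Theorem 9 and Corollary 10 hold in this order too.

## 4 An application

**Minimum ratio problems.** The following known consequence [5, 14] shows why it matters that the functions may be chosen adaptively. Let $f$ be submodular with $f(\varnothing)=0$, and let $w\in\mathbb R^V$ be positive. We wish to minimize $f(X)/w(X)$ over nonempty sets $X$.

Dinkelbach's method [2] starts with $Y_0=V$. For $t=1,2,\dots$, it sets
$$\theta_t=f(Y_{t-1})/w(Y_{t-1}),\qquad f_t=f-\theta_tw,$$
and computes the least minimizer $Y_t$ of $f_t$. If $Y_t=\varnothing$, then $f_t\ge0$ and $Y_{t-1}$ is optimal.

Otherwise $f_t(Y_t)<0$, so $\theta_{t+1}<\theta_t$ and $f_t\leftarrow f_{t+1}$. With $I=Y_t\cap Y_{t+1}$, we then have
$$f_{t+1}(Y_{t+1})-f_{t+1}(I)\ge f_t(Y_{t+1})-f_t(I)\ge f_t(Y_t\cup Y_{t+1})-f_t(Y_t)\ge0.$$
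Hence $I$ minimizes $f_{t+1}$, and $Y_{t+1}\subseteq Y_t$. The inclusion is strict because $f_{t+1}(Y_t)=0=f_{t+1}(\varnothing)$. There are therefore at most $n+1$ phases, and by Corollary 10 the method takes $\mathrm O(n^5\mathrm{EO}+n^6)$ time.
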